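\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{definition}{\sc Definition}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Bring your friend's friend!\\ How many links do incentives cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist sells at a given price in a large directed random network with finitely many groups. Some consumers in each group of potential senders are initially informed, news travels any number of steps, and degrees and communication costs are private. The real network is a proportional sample of the virtual one, with a fraction $q$ of its links. We exhibit a single referral program that uses no information on degrees or costs, only on who was the sole source of whom. If $q\le 1-1/e$, each of its equilibria online earns at least the \emph{first--best} profit offline, that of a seller who observes all types and dictates communication at cost. The constant is sharp on every broadcast network with positive margins that is supercritical offline. For larger $q$ there are costs under which the profit of every incentive--compatible online program vanishes with the share of initially informed consumers, while the offline first best does not. We also find the exact thresholds for welfare and for uniform rewards. The profit guarantee extends, up to a small error per consumer, to finite networks with weak ties, bounded expected in--degrees and dispersed initial information.
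\end{abstract}

\noindent\textbf{JEL classification}: D42, D82, D83, D85.

\section{Introduction}\label{sec:intro}

Paying customers to spread the news is a common way of launching a product. Storage services, banks and ride--hailing platforms reward those who bring a friend. Some campaigns also reward the friends' recruiting: the team that won the 2009 DARPA Network Challenge promised every participant half of what her recruits earned \citep{pickard}. Such programs are attractive because they leave decisions to consumers, who know how many people they can reach and how much they mind doing so.

This delegation is expensive. A reward that moves a reluctant consumer is also collected by those who would have talked for less. Senders compete for the same friends, so the seller pays for redundant messages. When news travels many steps, these losses arise at each of them and can stop a cascade that was worth starting.

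\citet{cpr17} ask whether a seller facing such frictions should run her program offline or on a denser online network. In a one--step model with a flat bonus, they find that density may reduce profit, and that the seller's choice may conflict with welfare. They settle special cases analytically and explore others numerically. Their findings raise a more basic question. Can additional links make up for the incentive problem altogether, and if so, how many are needed?

In this paper we give an exact answer. We consider a continuum of consumers in a directed random network with finitely many groups and arbitrary degree distributions of finite mean. The price is given. Every group of potential senders has some initially informed members, and new customers can refer others in turn. The real network is a proportional sample of the virtual one, containing a fraction $q$ of its links. Our benchmark is the first best on the real network. It is attained by a seller who sees every consumer's type, tells her what to do and refunds only her cost, though she does not see where a link leads before it is used.

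We have three main findings. First, one fixed program earns at least this benchmark online whenever $q\le 1-1/e$, for all networks, all costs and all equilibria (Proposition \ref{prop:main}). Each consumer draws a commission rate from a fixed lottery. The margin on a sale is then passed up the chain of referrers for as long as each was the only source of the next, and each keeps her commission. Thus $58\%$ more links are worth as much as full information on types together with full control of behavior.

Second, fewer links do not suffice, and the failure is complete (Proposition \ref{prop:sharp}). Let $q>1-1/e$, and take any network with broadcast communication and positive margins that is supercritical offline. There is a distribution of private costs under which every online program, even one tailored to the market, earns a vanishing fraction of the benchmark as the initially informed become rare. The threshold is therefore the same for regular, random and scale--free networks.

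Third, the same dichotomy governs welfare (Proposition \ref{prop:welfare}). If gains from trade are $\omega$ times the seller's margin, the threshold is $(1-e^{-\omega})/\omega$. Under the uniform valuations of \citet{cpr17} it is about $0.518$. So, when the virtual network is twice as dense, a seller who maximizes profit online delivers at least the welfare that a benevolent planner could obtain offline.

We also show that the threshold for profit is $1/2$ if all consumers must be offered the same reward, and that recursive halving along sole sources attains it (Proposition \ref{prop:half}). Finally, the main guarantee holds approximately in finite networks with no group structure, provided that ties are weak, expected in--degrees are bounded, and everybody's chance of being initially informed is bounded away from zero (Proposition \ref{prop:finite}).

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:model} presents the model and its equilibrium, Section \ref{sec:virtual} compares the two networks, and Section \ref{sec:concl} concludes. Proofs are in the appendices.

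\section{Related literature}\label{sec:lit}

The closest papers are \citet{cpr17} and its later version, \citet{cpr20}, from which we take the question and the description of congestion. They show that density helps the seller when degrees are homogeneous or when costs are paid per contact. Their comparison is between flat bonuses on the two networks, with one step of diffusion. The design of referral rewards is studied by \citet{lobel} on trees, by \citet{leduc} under uncertain quality, and by \citet{kamada} together with free contracts. \citet{campbell} studies pricing when cascades are spontaneous, and \citet{kotnis} choose whom to reward when responses are exogenous. Recently, \citet{neoh} have compared referral menus with an oracle that observes types, in a single round with voucher and reward budgets. They match the oracle asymptotically when the reward budget is large enough, and obtain a tight fraction $1-1/e$ of its recruitment for log--concave types. Their menus depend on the prior, and there is no congestion.

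A second strand studies rewards along chains. \citet{kr} find that queries with fixed payments spread cheaply on a random tree when the branching factor exceeds two, and \citet{cebrian} show that split contracts work below that value. Geometric rewards are used by \citet{pickard} and axiomatized by \citet{emek}, while \citet{naro} derive halving in a model of verification. Paying only pivotal intermediaries is a feature of the diffusion auction of \citet{li}. Our program borrows both recursive splitting and pivotality. Our problem differs in combining private communication costs with congestion.

The form of our guarantee comes from \citet{bk} and \citet{rt}, who compare a simple institution that has more resources with an optimal one that has fewer. Our duality argument is in the spirit of the latter. \citet{ams} obtain results of this kind for random versus targeted seeding, in a model without incentives.

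Lastly, the lottery we use is familiar from robust design. It is the minimax--regret price distribution of \citet{bs}. Similar logarithmic densities yield the constant $1-1/e$ in budgeted procurement \citep{agn} and the optimal randomization \citep{pt} of the linear contracts of \citet{carroll}. We claim no novelty for the one--agent calculation \eqref{eq:envelope} below, nor for the method of bounding rents, which is that of \citet{myerson}. What is new, to our knowledge, is that a single proportional increase in links compensates for rents and congestion over cascades of any length, and that the required increase is the same on all supercritical networks.

\section{Model}\label{sec:model}

A continuum of risk--neutral consumers is divided into finitely many groups. Group $j$ has mass $N_j>0$, and a fraction $\beta_j$ of it is initially uninformed about the product. Its members have in--degrees distributed according to $g_j$, with finite mean $d_j>0$. The price is given.

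Each consumer has a private type with two components. The first is the nonnegative margin that she yields to the seller once informed, which is zero if she does not buy. Its mean in group $j$ is $a_j<\infty$. The second is a finite menu of actions $(k,c)$, where $k=(k_j)_j\ge0$ lists the expected numbers of messages sent to each group and $c\ge0$ is the cost. Every menu contains silence, $(0,0)$. Within a group, type, in--degree and initial information are independent. Correlation among them can be captured by splitting groups. We write $E_i$ for expectations in group $i$.

No action sends more messages to a group than the consumer has links to it. Let $K_{ij}$ be the mean number of links from a member of $i$ to group $j$. Consistency requires $\sum_i N_iK_{ij}\le N_jd_j$, where any slack stands for links that are never used.

\begin{assumption}\label{ass:seed}
If the members of group $j$ have out--links, then $\beta_j<1$.
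\end{assumption}

We maintain this assumption throughout. The informed fraction may be arbitrarily small. The setting of \citet{cpr17} has one fully informed group, whose buyers choose between silence and a broadcast at a common cost, and one uninformed group with no out--links. Costs per contact and choices among channels correspond to larger menus.

Links are matched at random. If a mass $M$ of messages is sent to group $j$, the mass of its informed members is
\begin{equation}\label{eq:R}
R_j(M)=N_j\Big[1-\beta_j\sum_{d\ge0} g_j(d)\Big(1-\frac{M}{N_jd_j}\Big)^{d}\Big],\qquad 0\le M\le N_jd_j .
\end{equation}
This function is nondecreasing, concave and continuously differentiable, with
\begin{equation}\label{eq:s}
R_j'(M)=\beta_j\sum_{d\ge1}\frac{d\,g_j(d)}{d_j}\Big(1-\frac{M}{N_jd_j}\Big)^{d-1}\le 1 .
\end{equation}
Expression \eqref{eq:s} is also the probability that a given message finds an initially uninformed recipient who receives no other message.\footnote{A message finds a recipient of in--degree $d$ with probability $d\,g_j(d)/d_j$. \citet{cpr17} use the weight $g_j(d)$. The two agree for homogeneous in--degrees. We use the former so that rewards received add up to rewards paid.}

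Every consumer acts once, upon becoming informed. If behavior is such that $A_{ij}=E_i[k_j]$, the final masses $n_j$ of informed consumers and $M_j$ of messages satisfy
\begin{equation}\label{eq:outcome}
n_j=R_j(M_j),\qquad M_j=\sum_i n_iA_{ij}.
\end{equation}
This system has a unique solution (Appendix \ref{app:eq}). We let $\Rev=\sum_jn_ja_j$ and $\Cost=\sum_jn_jE_j[c]$. Gains from trade are $\omega\ge1$ times the margin in every group, so welfare is $\omega\Rev-\Cost$. Uniform valuations and the monopoly price give $\omega=3/2$.

The network just described is the \emph{virtual} one.

\begin{definition}\label{def:real}
In the \emph{real network} of relative density $q\in(0,1]$, each action $(k,c)$ sends $qk$ messages at cost $c$, and the functions $R_j$ are unchanged. We denote by $W_\omega(q)$ the supremum of $\omega\Rev-\Cost$ on this network over all assignments of (possibly random) actions to types.
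\end{definition}

If each virtual link is real with probability $q$, independently, then \eqref{eq:R} is indeed unchanged. Scaling all link probabilities by $q$ in an Erd\H{o}s--R\'enyi graph or a block model is an example.\footnote{Our guarantees use only that each offline action sends at most $qk$ messages in expectation, given the type, and that $M$ offline messages leave at most $R_j(M)$ consumers informed. So they also cover a planner who observes real out--degrees, as long as these are at most $q$ times the virtual ones.} We call $W_1(q)$ the \emph{first--best profit} and $W_\omega(q)$ the \emph{first--best welfare}. Conditioning instructions on the history of the campaign would add nothing, because only the frequency with which each type takes each action enters \eqref{eq:outcome}.

A \emph{program} is any mechanism that pays or charges informed consumers, together with one of its equilibria. It may be tailored to all distributions, use menus and lotteries, and condition on groups, degrees, actions and history. It does not observe costs, and a consumer can always stay silent with no transfer. Like the planner, it does not see where a link leads before it is used, so that \eqref{eq:outcome} holds. Its profit $\Pi$ is $\Rev$ less payments. No offline program earns more than $W_1(q)$.

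We will use a much smaller class. Call one consumer the \emph{sole source} of another if the latter was initially uninformed and, over the whole campaign, receives exactly one message, sent by the former.

\begin{definition}\label{def:chain}
In the \emph{chain program} with lottery $\nu$ on $[0,1]$, each consumer draws an independent share $b\sim\nu$ and sees it before acting. The margin on each sale is handed to the buyer's sole source. She keeps the share $b$ and hands the rest to her own sole source, and so on. Whatever is to be handed on by a consumer with no sole source goes to the seller.
\end{definition}

Consumers never pay, and the seller never loses money on a sale. Let $s_j=R_j'(M_j)$, and let $v_j$ be the expected amount handed on by an informed member of group $j$, her own margin included. A message to group $j$ brings its sender an expected amount $p_j$, of which she keeps her share, where
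\begin{equation}\label{eq:v}
p_j=s_jv_j,\qquad v_i=a_i+E_i\big[(1-b)\,p\cdot k\big].
\end{equation}
A strategy maps groups, types and shares into mixed actions. It is an \emph{equilibrium} if almost every consumer maximizes $b\,p\cdot k-c$, with $p$ given by \eqref{eq:outcome} and \eqref{eq:v}.

\begin{proposition}\label{prop:eq}
Every chain program has an equilibrium. For any strategy, equations \eqref{eq:outcome} and \eqref{eq:v} have a unique solution, $v\ge0$, and
\begin{equation}\label{eq:profit}
\Pi=\sum_j v_j\,(n_j-s_jM_j)\ \ge 0 .
\end{equation}
\end{proposition}
\begin{proof} See Appendix \ref{app:eq}. \end{proof}

The term $n_j-s_jM_j$ is the mass of informed consumers who have no sole source. The seller collects from precisely these consumers.

\subsection{Misalignment under a flat bonus}

With the usual flat bonus, no increase in density is enough to match the first best. Fix any $q$ and consider two separate markets, where uninformed consumers yield margin one and informed ones yield zero. In the first, each of a unit mass of uninformed consumers follows $d$ informed ones, who talk for free. In the second, a mass $q/2$ of uninformed consumers is matched one to one with informed ones, whose cost is $q/2$. Then
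\[
W_1(q)=1-(1-q)^d+q^2/4,
\]
which exceeds one for large $d$. Now pay a flat bonus on every referred sale online, split in any way among the senders. A bonus below $q/2$ leaves the second market unserved and earns at most one. Any other earns at most $(1-q/2)(1+q/2)<1$. The seller fails because she must pay in the congested market in order to motivate the other one.

\section{Moving virtual}\label{sec:virtual}

We now compare programs on the virtual network with the first best on the real one. We start with random shares, then require a common reward, and finally leave the continuum.

\subsection{Random shares}

For $\omega\ge1$, let $\nu_\omega$ be the lottery with density $1/(\omega(1-b))$ on $[0,1-e^{-\omega}]$, and let
\[
q_\omega=\frac{1-e^{-\omega}}{\omega}.
\]

\paragraph{Profits.} Our main result concerns the lottery $\nu_1$, which has no parameter to estimate.

\begin{proposition}\label{prop:main}
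Let $q\le 1-1/e$. For every network and all type distributions, every equilibrium of the chain program with lottery $\nu_1$ on the virtual network satisfies
\[
\Pi\ \ge\ W_1(q).
\]
\end{proposition}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

The lottery makes a self--interested consumer hand on, in expectation, exactly the net surplus that an obedient consumer would create if each of her messages were lost with probability $1/e$. Her referrer therefore values her as a planner would on the sparser network. The same then holds one step up, which is why the required density does not grow with the length of the cascade. Paying only sole sources prices every message at its marginal contribution to reach. Together, these facts turn the equilibrium values $(v,p)$ into shadow prices for the offline planner. The bound that these prices place on her surplus is exactly the profit \eqref{eq:profit}.

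Could a better informed seller, or a richer mechanism, do with fewer links? Call a network a \emph{broadcast network} if each consumer either stays silent or uses all her links, $a_j>0$ for all $j$, and all groups have the same uninformed fraction $\beta$. Let $\lambda$ be the spectral radius of $K$. The network is \emph{supercritical offline} if $q\lambda>1$, so that the news would go viral there if everybody talked.

\begin{proposition}\label{prop:sharp}
Let $q>1-1/e$, and take any broadcast network that is supercritical offline. There are distributions of costs conditional on degrees, and constants $\kappa_1,\kappa_2>0$, such that for every $\beta<1$
\[
W_1(q)\ge\kappa_1,
\]
whereas every program on the virtual network has $\Pi\le\kappa_2(1-\beta)$.
\end{proposition}
\begin{proof} See Appendix \ref{app:sharp}. \end{proof}

So the fraction of the offline first best that can be guaranteed online drops from at least one to zero at $q=1-1/e$. Hubs and communities affect profits for given costs, but they do not move this threshold. In the proof, each new generation of customers costs more in rewards than it is worth, although it costs less in actual effort.

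\paragraph{Welfare.} A planner also counts consumer surplus, so matching her takes more links.

\begin{proposition}\label{prop:welfare}
Let gains from trade be $\omega\ge1$ times the margin.
\begin{enumerate}[(i)]
\item Let $q\le q_\omega$. Every equilibrium of the chain program with lottery $\nu_\omega$ on the virtual network yields profit at least $W_1(q)$ and welfare at least $W_\omega(q)$. So does every online program that is at least as profitable as such an equilibrium.
\item Let $q>q_\omega$, and take any broadcast network that is supercritical offline. There are cost distributions and constants $\kappa_1,\kappa_2>0$ such that, for every $\beta<1$, we have $W_\omega(q)\ge\kappa_1$, whereas every online program with $\Pi\ge0$ yields welfare at most $\kappa_2(1-\beta)$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendices \ref{app:main} and \ref{app:sharp}. \end{proof}

Part (i) does not require the seller to adopt our program. If she finds a more profitable one, the welfare guarantee still holds. Since $q_{3/2}\approx0.518$, under uniform valuations a doubling of links removes the conflict over the choice of network. The seller is willing to move online, and no offline arrangement would be better for society.

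\subsection{Fixed shares}

Firms may be unwilling to offer different terms to identical customers. In a one--group broadcast network with homogeneous degrees, call a program \emph{uniform} if it pays nothing for silence and offers all informed consumers the same expected reward for talking. Flat bonuses and chain programs with a fixed share are uniform there.

\begin{proposition}\label{prop:half}
\begin{enumerate}[(i)]
\item Let $q\le1/2$. For every network and all type distributions, every online equilibrium of the chain program with $b=1/2$ has $\Pi\ge W_1(q)$.
\item Let $q>1/2$, and take the one--group broadcast network with all in-- and out--degrees equal to two. There is a cost distribution such that, as $\beta\to1$, the best profit from a uniform online program tends to zero, while $W_1(q)$ stays bounded away from zero.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:half}. \end{proof}

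The halving rule of \citet{pickard}, restricted to sole sources, thus has the best guarantee available under uniform rewards. The lottery lowers the required increase in links from $100\%$ to $58\%$.

\subsection{Finite networks}

Consider now $N$ consumers with independent types, whose distributions may all differ. Margins lie in $[0,1]$. Consumer $i$ is initially informed with probability $1-\beta_i\ge\delta$, independently of everything else. Under action $(k,c)$ her message reaches each $j\ne i$ independently, with probability $k_j\le K_{ij}$ online and $qk_j$ offline. We call this a \emph{$(\delta,\Delta,\varepsilon)$--network} if $K_{ii}=0$,
\[
K_{ij}\le\varepsilon\quad\text{and}\quad\sum_iK_{ij}\le\Delta\qquad\text{for all }i,j .
\]
The matrix $K$ is otherwise arbitrary, and expected out--degrees need not be bounded. A consumer chooses her action knowing only her type and her share. The planner assigns each consumer an action as a function of her identity and type, and $W_1(q)$ is the supremum of expected offline surplus.

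\begin{proposition}\label{prop:finite}
For all $\delta,\Delta,\zeta>0$ there is $\varepsilon>0$ with the following property. In every $(\delta,\Delta,\varepsilon)$--network, of any size $N$, every Bayes--Nash equilibrium of the chain program with lottery $\nu_1$ has expected profit at least $W_1(q)-\zeta N$, for all $q\le1-1/e$.
\end{proposition}
\begin{proof} See Appendix \ref{app:finite}. \end{proof}

Some restriction on finite networks is unavoidable. Let a single informed consumer have a cost uniform on $[0,H]$. Link her to many relays who talk for free and yield no margin, each of them linked to the same $H$ buyers with margin one. For every $q>0$, the offline first best tends to $H/2$ as relays are added. Her virtual cost is twice her cost, so no online program earns more than $H/4$. Links cannot substitute for incentives when one person controls the whole market and already reaches it offline.

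\section{Conclusion}\label{sec:concl}

In large random networks, the incentive problem in word--of--mouth marketing has an exact worst--case price in links. A network $e/(e-1)$ times as dense lets an uninformed seller earn the first--best profit of the sparser one. On supercritical broadcast networks, no smaller factor guarantees any fraction of it. The factor is two under uniform rewards, and $\omega/(1-e^{-\omega})$ for welfare.

The results have limits. The real network must be a proportional sample of the virtual one, so we make no claim about arbitrary additions of links. The benchmark knows types but not the realized wiring. The impossibility results rely on private costs, and do not apply when a common cost is known. Finally, chain programs require the seller to observe the messages that each consumer received, and they are not designed to resist fake accounts or collusion. How many more links would pay for those protections is an open question.

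\begin{thebibliography}{99}\small
\bibitem[Akbarpour et al.(2025)]{ams} Akbarpour, M., S. Malladi, and A. Saberi (2025). Just a few seeds more: The value of network data for diffusion. \emph{American Economic Review} 115.
\bibitem[Anari et al.(2014)]{agn} Anari, N., G. Goel, and A. Nikzad (2014). Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In \emph{Proc. FOCS}.
\bibitem[Aumann(1965)]{aumann65} Aumann, R. J. (1965). Integrals of set-valued functions. \emph{Journal of Mathematical Analysis and Applications} 12, 1--12.
\bibitem[Aumann(1976)]{aumann76} Aumann, R. J. (1976). An elementary proof that integration preserves uppersemicontinuity. \emph{Journal of Mathematical Economics} 3, 15--18.
\bibitem[Bergemann and Schlag(2008)]{bs} Bergemann, D. and K. Schlag (2008). Pricing without priors. \emph{Journal of the European Economic Association} 6, 560--569.
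\bibitem[Bulow and Klemperer(1996)]{bk} Bulow, J. and P. Klemperer (1996). Auctions versus negotiations. \emph{American Economic Review} 86, 180--194.
\bibitem[Campbell(2013)]{campbell} Campbell, A. (2013). Word-of-mouth communication and percolation in social networks. \emph{American Economic Review} 103, 2466--2498.
\bibitem[Carroll(2015)]{carroll} Carroll, G. (2015). Robustness and linear contracts. \emph{American Economic Review} 105, 536--563.
\bibitem[Carroni et al.(2017)]{cpr17} Carroni, E., P. Pin, and S. Righi (2017). Bring your friend! Real or virtual? arXiv:1710.08693.
\bibitem[Carroni et al.(2020)]{cpr20} Carroni, E., P. Pin, and S. Righi (2020). Bring a friend! Privately or publicly? \emph{Management Science} 66. arXiv:1807.01994.
\bibitem[Cebrian et al.(2012)]{cebrian} Cebrian, M., L. Coviello, A. Vattani, and P. Voulgaris (2012). Finding red balloons with split contracts: Robustness to individuals' selfishness. In \emph{Proc. STOC}.
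\bibitem[Emek et al.(2011)]{emek} Emek, Y., R. Karidi, M. Tennenholtz, and A. Zohar (2011). Mechanisms for multi-level marketing. In \emph{Proc. EC}.
\bibitem[Kamada and \"Ory(2020)]{kamada} Kamada, Y. and A. \"Ory (2020). Contracting with word-of-mouth management. \emph{Management Science} 66.
\bibitem[Kleinberg and Raghavan(2005)]{kr} Kleinberg, J. and P. Raghavan (2005). Query incentive networks. In \emph{Proc. FOCS}.
\bibitem[Kotnis et al.(2016)]{kotnis} Kotnis, B., A. Sunny, and J. Kuri (2016). Incentivized campaigning in social networks. arXiv:1606.05179.
\bibitem[Le Cam(1960)]{lecam} Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics} 10, 1181--1197.
\bibitem[Leduc et al.(2017)]{leduc} Leduc, M. V., M. O. Jackson, and R. Johari (2017). Pricing and referrals in diffusion on networks. \emph{Games and Economic Behavior} 104, 568--594.
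\bibitem[Li et al.(2017)]{li} Li, B., D. Hao, D. Zhao, and T. Zhou (2017). Mechanism design in social networks. In \emph{Proc. AAAI}.
\bibitem[Lobel et al.(2017)]{lobel} Lobel, I., E. Sadler, and L. R. Varshney (2017). Customer referral incentives and social media. \emph{Management Science} 63, 3514--3529.
\bibitem[Myerson(1981)]{myerson} Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
\bibitem[Naroditskiy et al.(2012)]{naro} Naroditskiy, V., I. Rahwan, M. Cebrian, and N. R. Jennings (2012). Verification in referral-based crowdsourcing. \emph{PLoS ONE} 7.
\bibitem[Neoh et al.(2026)]{neoh} Neoh, T. Y., D. Choo, M. Dutz, Y. Pan, A. Blum, \'E. Tardos, and M. Tambe (2026). Mechanism design for public health referrals. arXiv:2611.39118.
\bibitem[Peng and Tang(2024)]{pt} Peng, B. and Z. G. Tang (2024). Optimal robust contract design. arXiv:2406.11528.
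\bibitem[Pickard et al.(2011)]{pickard} Pickard, G., W. Pan, I. Rahwan, M. Cebrian, R. Crane, A. Madan, and A. Pentland (2011). Time-critical social mobilization. \emph{Science} 334, 509--512.
\bibitem[Roughgarden and Tardos(2002)]{rt} Roughgarden, T. and \'E. Tardos (2002). How bad is selfish routing? \emph{Journal of the ACM} 49, 236--259.
\end{thebibliography}

\appendix

\section{Equilibrium and the main guarantee}

\subsection{Proof of Proposition \ref{prop:eq}}\label{app:eq}

Let $P$ be the set of groups with out--links, and write $B_{ij}=E_i[(1-b)k_j]$ and $S=\mathrm{diag}(s_j)$. Every strategy gives a point of the compact convex set $Z=\{(A,B):0\le B\le A\le K\}$. Fix any point of $Z$.

\medskip\noindent\textbf{Step 1: the outcome is unique.}
System \eqref{eq:outcome} has a solution in $\prod_j[0,N_j]$ by Brouwer's theorem. By Assumption \ref{ass:seed}, every solution has $n_j\ge R_j(0)>0$ on $P$. Take two solutions $n,n'$, and suppose that $t=\min_{j\in P}n_j/n'_j<1$. Then $M\ge tM'$, and concavity gives
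\[
n_j\ge R_j(tM_j')\ge t\,n_j'+(1-t)R_j(0)>t\,n_j'\qquad\text{for all }j\in P,
\]
a contradiction. By symmetry $n=n'$ on $P$. Hence $M=M'$ and $n=n'$.

\medskip\noindent\textbf{Step 2: values and profit.}
By concavity, $s_jM_j\le n_j-R_j(0)$. So for $j\in P$ we have $\sum_{i\in P}n_iB_{ij}s_j\le s_jM_j<n_j$. The $P\times P$ block of $BS$ therefore has spectral radius below one. The rows outside $P$ vanish, so the same is true of $BS$. Thus \eqref{eq:v} has the unique solution $v=\sum_{r\ge0}(BS)^ra\ge0$. Total payments are $n^\top(A-B)p$, and $n\cdot v=n\cdot a+n^\top Bp$. It follows that
\[
\Pi=n\cdot a-n^\top(A-B)p=n\cdot v-M\cdot p,
\]
which is \eqref{eq:profit}.

\medskip\noindent\textbf{Step 3: existence.}
Uniqueness and compactness make $n$ continuous on $Z$, and so is $p=S(I-BS)^{-1}a$. Given $p$, a type and a share, consider the vectors $(k,(1-b)k)$ obtained by mixing optimal actions. They form a nonempty compact convex set, upper hemicontinuous in $p$ and bounded by the consumer's out--degree, which is integrable. The integral of such a correspondence is nonempty, compact, convex and upper hemicontinuous \citep{aumann65,aumann76}. Kakutani's theorem gives a fixed point in $Z$, which is generated by an equilibrium. \qed

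\subsection{Proof of Propositions \ref{prop:main} and \ref{prop:welfare}(i)}\label{app:main}

Maxima below are taken over the consumer's menu. The errors $e_i$ in the next lemma are needed only in Appendix \ref{app:finite}.

\begin{lemma}\label{lem:dual}
Take a chain program and a strategy on the virtual network. Suppose that, for some numbers $e_i\ge0$,
\begin{equation}\label{eq:cert}
v_i\ \ge\ a_i+E_i\Big[\max_{(k,c)}\big(q\,p\cdot k-c/\omega\big)\Big]-e_i\qquad\text{for all }i.
\end{equation}
Then $W_\omega(q)/\omega\le\Pi+\sum_iN_ie_i$.
\end{lemma}

\begin{proof}
Take any offline assignment and mark its quantities with hats, so that $\hat M_j=q\sum_i\hat n_i\hat E_i[k_j]$. By \eqref{eq:cert}, $a_i-\hat E_i[c]/\omega\le v_i-q\,\hat E_i[p\cdot k]+e_i$. Multiplying by $\hat n_i\le N_i$ and summing,
\[
\widehat{\Rev}-\widehat{\Cost}/\omega\ \le\ \sum_jv_j(\hat n_j-s_j\hat M_j)+\sum_iN_ie_i .
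\]
Since $R_j$ is concave with slope $s_j$ at $M_j$,
\[
\hat n_j-s_j\hat M_j\le R_j(\hat M_j)-s_j\hat M_j\le n_j-s_jM_j .
\]
The claim follows from $v\ge0$ and \eqref{eq:profit}.
\end{proof}

Now take an equilibrium under $\nu_\omega$, fix a type, and let $u(b)=\max_{(k,c)}(b\,p\cdot k-c)$. This function is convex and piecewise linear, with $u(0)=0$. Except at finitely many $b$, every optimal action has $p\cdot k=u'(b)$. Averaging over the share,
\begin{equation}\label{eq:envelope}
\int(1-b)\,u'(b)\,d\nu_\omega(b)=\frac1\omega\int_0^{\omega q_\omega}u'(b)\,db=\max_{(k,c)}\big(q_\omega\,p\cdot k-c/\omega\big).
\end{equation}
Substitute this into \eqref{eq:v}. Since $p\ge0$, condition \eqref{eq:cert} holds with $e_i=0$ for every $q\le q_\omega$. Hence $\omega\Pi\ge W_\omega(q)$. For $\omega=1$ this is Proposition \ref{prop:main}.

For Proposition \ref{prop:welfare}(i), take any online program with $\omega\Pi\ge W_\omega(q)$. Costs are nonnegative and $\omega\ge1$, so $W_\omega(q)\ge\omega W_1(q)$, and thus $\Pi\ge W_1(q)$. Participation is voluntary, so payments are at least $\Cost$. Therefore
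\[
\omega\Rev-\Cost\ge\omega(\Rev-\Cost)\ge\omega\Pi\ge W_\omega(q).\qquad\qed
\]

\section{Other formal proofs}

\subsection{Proof of Propositions \ref{prop:sharp} and \ref{prop:welfare}(ii)}\label{app:sharp}

Let $q>q_\omega$ and $q\lambda>1$. Proposition \ref{prop:sharp} corresponds to $\omega=1$. Choose $x\in(0,1)$ with
\[
1/q<\lambda x<1/q_\omega ,
\]
and put $x_0=e^{-\omega}x$. Then $\lambda x_0<\omega/(e^\omega-1)<1$. For a small $\gamma>0$, fixed in Step 2, let $z>0$ be the solution of
\begin{equation}\label{eq:z}
z=(1+\gamma)a+x_0Kz .
\end{equation}
A consumer with out--degree vector $k$ is given the cost $\eta\,k\cdot z$. Here $\eta$ is independent of everything else, with distribution function
\[
F(\eta)=\frac{x_0}{1-\eta},\qquad 0\le\eta\le1-x_0 .
\]
It has an atom $x_0$ at zero, and elsewhere a density $f$ that satisfies $\eta f+F=f$. Nothing here depends on $\beta$.

\medskip\noindent\textbf{Step 1: every online program earns little.}
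Take an informed consumer, and condition on all that she knows upon being informed, apart from $\eta$. Write $Y=k\cdot z$. Let $\chi(\eta)$ be her probability of talking, $t(\eta)$ her expected payment, and $U=t-\eta Y\chi$. She can imitate any other value of $\eta$, so $U$ is convex with $U'=-Y\chi$ almost everywhere. She can also stay out, so $U(\eta)\ge Y\int_\eta^{1-x_0}\chi$. By Fubini's theorem,
\[
E[t]\ \ge\ Y\int_0^{1-x_0}\chi(\eta)\big(\eta f(\eta)+F(\eta)\big)d\eta
= Y\int_0^{1-x_0}\chi f\ \ge\ Y\big(E[\chi]-x_0\big).
\]
Summing over informed consumers and using \eqref{eq:z}, total payments are at least
\[
M\cdot z-x_0\,n^\top Kz=(M-n)\cdot z+(1+\gamma)\Rev .
\]
By \eqref{eq:s}, $n_j\le(1-\beta)N_j+M_j$. Hence
\[
\Pi+\gamma\Rev\ \le\ (1-\beta)\sum_jN_jz_j .
\]
This bounds profit. If $\Pi\ge0$, it also bounds welfare, which is at most $\omega\Rev$. We may take $\kappa_2=\max\{1,\omega/\gamma\}\sum_jN_jz_j$.

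\medskip\noindent\textbf{Step 2: the offline planner earns a fixed amount.}
Let $\ell\ge0$, $\ell\neq0$, satisfy $\ell^\top K=\lambda\ell^\top$. Each $R_j$ is bounded below by its version at $\beta=1$, which vanishes at zero and has slope one there. Since $q\lambda x>1$, there is $\tau>0$, independent of $\beta$, such that
\[
\hat n_j:=R_j(q\lambda x\,\tau\ell_j)\ge\tau\ell_j\qquad\text{for all }j .
\]
Select each informed member of group $j$ with probability $\tau\ell_j/\hat n_j$, and let a selected consumer talk if her $\eta$ is in the lowest fraction $x$. At $\hat n$, the mass of messages to group $j$ is $q\sum_i\tau\ell_ixK_{ij}=q\lambda x\tau\ell_j$. So $\hat n$ is the outcome of this assignment. The integral of $\eta$ over the lowest fraction $x$ is
\[
\int_{x_0}^x(1-x_0/y)\,dy=x-x_0-\omega x_0 ,
\]
and \eqref{eq:z} gives $\ell\cdot z=(1+\gamma)\,\ell\cdot a/(1-\lambda x_0)$. Therefore
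\[
W_\omega(q)\ \ge\ \frac{\tau\,\ell\cdot a}{1-\lambda x_0}\Big[\omega(1-\lambda x_0)-(1+\gamma)\lambda(x-x_0-\omega x_0)\Big].
\]
At $\gamma=0$ the bracket equals $\omega(1-\lambda xq_\omega)>0$. Fix $\gamma>0$ so that it stays positive, and let $\kappa_1$ be the right--hand side. \qed

\subsection{Proof of Proposition \ref{prop:half}}\label{app:half}

(i) With $b=1/2$, an optimal action $(k^*,c^*)$ satisfies
\[
(1-b)\,p\cdot k^*\ge\tfrac12\,p\cdot k^*-c^*=\max_{(k,c)}\big(\tfrac12\,p\cdot k-c\big).
\]
So Lemma \ref{lem:dual} applies with $\omega=1$ and $e_i=0$.

(ii) Normalize the mass and the mean margin to one. Choose $x\in(\frac1{2q},1)$ and $x_0\in(\frac x2,\frac12)$. Let the cost be zero with probability $x_0$, and $1/x_0$ otherwise. If the uniform reward is at least $1/x_0$, all zero--cost consumers talk, and their rewards alone exhaust revenue. If it is lower, nobody else talks. Then $n\le(1-\beta)+2x_0n$, so $\Pi\le(1-\beta)/(1-2x_0)$. Offline we have $2qx>1$, so the assignment of Step 2 in Appendix \ref{app:sharp} is feasible, with ties in cost broken at random. It yields at least $\tau\big(1-(x-x_0)/x_0\big)=\tau(2-x/x_0)>0$. \qed

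\section{Finite networks: proof of Proposition \ref{prop:finite}}\label{app:finite}

Associate with the finite network a continuum model that has one group of mass one for each consumer, with her type distribution and Poisson in--degrees of mean $\Delta$. Then $R_j(M)=1-\beta_je^{-M}$ and $s_j=1-n_j$. Fix any strategy profile, and let $A,B,n,v,p$ be its continuum quantities.

In the finite network, draw in advance the set $O_u$ of consumers whom $u$ reaches if informed, and put an arc from $u$ to each of them. Let $y_i\ge\delta$ be the probability that $i$ is eventually informed. This event is independent of her type, her share and $O_i$. Let $Y_i(k)$ be the expected amount handed to $i$ when she takes action $k$, conditional on being informed. Her payoff is $bY_i(k)-c$. Put
\[
e_i=\sup\big\{|Y_i(k)-p\cdot k|\ :\ 0\le k_j\le K_{ij}\text{ for all }j\big\}.
\]
Steps 1--3 show that, as $\varepsilon\to0$,
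\begin{equation}\label{eq:approx}
\max_i|y_i-n_i|\to0\qquad\text{and}\qquad\frac1N\sum_ie_i\to0,
\end{equation}
uniformly over networks and profiles. We fix an integer $m$ and assume $\varepsilon\le\delta/2$. Constants in $O(\varepsilon)$ depend only on $m$ and $\Delta$.

\medskip\noindent\textbf{Step 1: the continuum as a Poisson tree.}
Let $\mathcal T_j$ be a random tree whose root has label $j$ and carries a draw of $j$'s margin. A node with label $z$ has, independently for each $u$, a Poisson$(A_{uz})$ number of children with label $u$. Each such child carries a share drawn from the law of $u$'s share given $z\in O_u$. A node with label $u$ is initially informed with probability $1-\beta_u$, independently.

Call a set of nodes or consumers \emph{dark} if none of them is initially informed. A given set of size $t$ is dark with probability at most $(1-\delta)^t$. The probabilities that the trees $\mathcal T_j$ are not dark solve \eqref{eq:outcome}. By uniqueness, $\mathcal T_j$ is dark with probability $s_j$.

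For a node $w$, let $x_w$ be the root's margin times the product of $1-b$ along the path from $w$ to the root, including $w$ and excluding the root. Write $k_w$ for the entry of $k$ at the label of $w$. Then
\begin{equation}\label{eq:tree}
p\cdot k=\sum_jE\Big[\one\{\mathcal T_j\text{ dark}\}\sum_{w\in\mathcal T_j}k_wx_w\Big].
\end{equation}
Indeed, removing a distinguished point from a Poisson family leaves a family with the original law. So the paths with labels $j=u_0,u_1,\dots,u_r$ contribute $k_{u_r}a_j\prod_{t=0}^rs_{u_t}\prod_{t=1}^rB_{u_tu_{t-1}}$. These terms add up to $k^\top S\sum_r(BS)^ra=p\cdot k$.

\medskip\noindent\textbf{Step 2: coupling.}
Let $T_j$ consist of $j$ and all consumers with a directed path to $j$. Consumer $j$ stays uninformed exactly when $T_j$ is dark. Explore $T_j$ as follows. Reveal $j$'s margin. Then process the consumers found so far one at a time, revealing who has an arc to the current one, and the shares of these senders. Stop when all have been processed or more than $m$ have been found.

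Suppose that $z$ is being processed. The consumers not yet found are independent, and each is conditioned only on having no arc to at most $m$ given consumers. Under every action this event has probability at least $(1-\varepsilon)^m$ and is independent of the arc to $z$. So the conditional probability that $u$ has an arc to $z$ and a share in a given set is within a factor $(1-\varepsilon)^{\pm m}$ of the unconditional one. It is also at most $K_{uz}$. The consumers already found have an arc to $z$ with total probability at most $m\varepsilon$, and their labels have total Poisson intensity at most $m\varepsilon$.

Independent Bernoulli variables with means $\pi_u$ can be coupled with independent Poisson variables of the same means, with failure probability at most $\sum_u\pi_u^2$ \citep{lecam}. Here this sum is at most $\varepsilon\Delta$. Changing the Poisson intensities to those of Step 1 adds at most their total difference, which is $O(\varepsilon)$. There are at most $m$ steps. Hence, with probability $1-O(\varepsilon)$, either both $T_j$ and $\mathcal T_j$ have more than $m$ members, or they are the same marked tree and $T_j$ contains no other arc. Drawing initial information afterwards, we get
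\begin{equation}\label{eq:yn}
|y_j-n_j|\le(1-\delta)^m+O(\varepsilon).
\end{equation}

We also need a conditional version. Condition on a completed exploration in which $T_j=T$ is dark and $|T|\le m$, and take $i\notin T$. The members of $T$ are never informed and can be deleted. The others are independent, and conditioned only on having no arc into $T$. The same coupling then applies to the exploration from $i$, with up to $2m$ excluded consumers instead of $m$. Together with \eqref{eq:yn}, it gives
\begin{equation}\label{eq:cond}
\big|\Pr(i\text{ informed}\mid\text{the exploration})-y_i\big|\le2(1-\delta)^m+O(\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 3: payoffs.}
Fix $j\ne i$, and let $T$ be the set $T_j$ computed after deleting the arcs out of $i$. If part of $j$'s margin reaches $i$, then every path from an initially informed consumer to $j$ must end with the chain of sole sources that starts at $i$. So $T$ is dark and $i$ sends a message into $T$. When $T$ is dark and $i$ is informed, what happens in $T$ depends only on its internal arcs and on the messages of $i$. The expected part of $j$'s margin that reaches $i$ is therefore a function $X(T,k)$ of the marked graph on $T$, with
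\[
0\le X(T,k)\le\one\{T\text{ dark}\}\,K_i(T),\qquad K_i(T):=\sum_{u\in T}K_{iu}.
\]
Note that $\sum_iK_i(T)\le\Delta|T|$. If $T$ is a dark tree and $i$ reaches only its member $u$, the amount is $x_u$. The number $H$ of members that she reaches has $E[H(H-1)]\le K_i(T)^2$. So on dark trees
\begin{equation}\label{eq:X}
\Big|X(T,k)-\sum_{u\in T}k_ux_u\Big|\le\varepsilon|T|\,K_i(T).
\end{equation}

Let $h_i(T)=\Pr(O_i\cap T=\emptyset)\ge(1-\varepsilon)^{|T|}$. Both $T$ and the event that $i$ is informed are determined independently of $O_i$. Moreover, $O_i\cap T=\emptyset$ holds exactly when $i\notin T_j$, and then $T=T_j$. Consequently
\begin{equation}\label{eq:Y}
y_iY_i(k)=\sum_jE\Big[\one\{i\notin T_j\}\,\one\{i\text{ informed}\}\,\frac{X(T_j,k)}{h_i(T_j)}\Big].
\end{equation}

We compare the $j$th term of \eqref{eq:Y} with $y_i$ times the $j$th term of \eqref{eq:tree}, taking the supremum over $k$ and summing over $i$. Sets with more than $m$ members contribute to each of the two at most
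\[
\theta_m=\Delta\,\sup_{t>m}\ t\Big(\frac{1-\delta}{1-\delta/2}\Big)^t .
\]
On sets with at most $m$ members we make four successive changes in \eqref{eq:Y}.
\begin{enumerate}[(a)]
\item Replace $h_i$ by one. The error is $O(\varepsilon)$.
\item Replace $\one\{i\text{ informed}\}$ by $y_i$. By \eqref{eq:cond}, the error is at most $2\Delta m(1-\delta)^m+O(\varepsilon)$.
\item Replace $T_j$ by $\mathcal T_j$, and $X$ by $\one\{\mathcal T_j\text{ dark}\}\sum_wk_wx_w$. The coupling of Step 2 does not depend on $i$ or $k$, so by \eqref{eq:X} the error is $O(\varepsilon)$.
\item Drop the requirement that $i$ does not appear in the tree. The error is at most $m^2\varepsilon$.
\end{enumerate}
Summing over $j$ and using $y_i\ge\delta$,
\[
\frac{\delta}{N}\sum_ie_i\le2\theta_m+2\Delta m(1-\delta)^m+O(\varepsilon).
\]
Taking $m$ large and then $\varepsilon$ small, here and in \eqref{eq:yn}, proves \eqref{eq:approx}.

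\medskip\noindent\textbf{Step 4: conclusion.}
Let the profile be a Bayes--Nash equilibrium under $\nu_1$. Identity \eqref{eq:envelope} holds with $Y_i(k)$ in place of $p\cdot k$. Hence \eqref{eq:cert} holds with $\omega=1$ and errors $2e_i$, for every $q\le1-1/e$. By Lemma \ref{lem:dual}, every offline assignment has continuum surplus at most $\Pi^c+2\sum_ie_i$, where
\[
\Pi^c=\sum_in_i\big(a_i-E_i[b\,p\cdot k]\big).
\]
Since $\Pi^c\ge0$ and $n_i\ge\delta$, we have $\sum_iE_i[b\,p\cdot k]\le N/\delta$. The true expected profit is $\sum_iy_i(a_i-E_i[bY_i(k)])$, so it differs from $\Pi^c$ by at most
\[
\sum_ie_i+N(1+1/\delta)\max_i|y_i-n_i| .
\]
Finally, in computing $W_1(q)$ we may restrict attention to assignments with nonnegative true surplus. These have $\sum_i\hat E_i[c]\le N/\delta$, so their true and continuum surpluses differ by at most $N(1+1/\delta)\max_i|\hat y_i-\hat n_i|$. The real network is also a $(\delta,\Delta,\varepsilon)$--network, so \eqref{eq:approx} applies to it too. For $\varepsilon$ small enough, all these errors add up to less than $\zeta N$. \qed

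\end{document}
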